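# OPTIMAL SEQUENTIAL DETECTION OF EVASIVE TARGETS IN SENSOR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ sensors joined by a graph of bounded degree, each reporting independent normal observations. At an unknown time a sparse set of targets appears and shifts the means of the sensors it occupies. The targets move along the edges, no motion model is assumed, and delay is measured on the worst routes. Let the number of targets and the logarithm of the average run length be powers of $N$, and let the routes be guaranteed to persist for $\tau=o(\log^2N)$ steps. We show that on every such graph a convex program for one target gives the minimax delay within a factor $N^{o(1)}$. The delay is attained by the Moreau envelope of a one-target likelihood ratio. On $d$-dimensional lattice tori with $\tau/\log N\to\infty$, we obtain the sharp constant when the delay is logarithmic, and the sharp exponent when it is polynomial. In the latter case, targets of density $p$ supply information at rate $p^{\kappa+o(1)}$ per sensor. For $d=1$ we have $\kappa=1$, as in Lorden's formula. For mobile targets and $d\ge2$, $\kappa$ is 2 for weak shifts and 1 for strong shifts, and it never lies in $(1,1+1/d)$. The lattice results also hold for targets that persist forever, except possibly at countably many shift sizes in the polynomial domain.

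## 1. Introduction

Consider a network of $N$ sensors, with sensor $n$ reporting $X_{nt}$ at time $t$. From an unknown time $\nu$ on, a small fraction of the sensors is affected, and an alarm should follow quickly. In target detection and disease surveillance the affected set moves. We usually know how fast it can move, but not which way it will go.

Mei [19] and Xie and Siegmund [25] propose stopping rules for an affected set that stays fixed. Chan [6] finds the optimal delay for this problem as $N\to\infty$. With $m$ affected sensors and average run length $\gamma$, the delay is 1, an explicit multiple of $\log N$, or roughly the $(\log\gamma)/m$ of Lorden [17]. Huang [11] and Gong, Kipnis and Xie [9] develop other rules with optimality properties in this setting. These procedures accumulate evidence within each stream, so their guarantees do not cover moving targets.

Rovatsos, Moustakides and Veeravalli [22] study the delay on the worst route. For identical sensors they obtain an exactly optimal CUSUM rule. However, their anomaly may jump anywhere in one step, so the geometry of the network plays no part.

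Arias-Castro, Candès, Helgason and Zeitouni [1] and Chatterjee and Zeitouni [7] test for one unknown path in a fixed sample. A weak path is detectable in one space dimension, but can hide in two by following the unpredictable paths of [2]. For one target following a known random walk, the likelihood ratio is a directed polymer partition function. See [18] for the connection with tracking, and Junk [12] and Junk and Lacoin [13, 14] for its moments. These works do not treat many coordinated targets under a run length constraint.

In this paper we study the minimax delay for many targets that are constrained only by a graph. The main difficulty is that their routes may be coordinated, and that the evidence for different routes overlaps. In Section 2 we give a lower bound that involves the route of only one target. In Section 3 we match it on every graph of bounded degree, so coordination gains the targets at most a factor $N^{o(1)}$. Both bounds concern routes that are guaranteed to persist for $o(\log^2N)$ steps. In Section 4 we evaluate the delay on lattices, where its exponent has a discontinuous transition when $d\ge2$. In Section 5 we extend the lattice results to permanent targets. Sections 6–10 contain the proofs.

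## 2. Detection delay lower bound

Let the sensors be the vertices of a graph with degrees at most $\Delta$. A *site* is a pair $u=(n,t)$. A *trail* is a set of sites $(n_t,t)$, with $t$ ranging over an interval, such that $n_{t+1}$ is equal or adjacent to $n_t$. We observe

$$X_{nt}=Y_{nt}+\mu\mathbf I_{\{t\ge\nu,\ n\in\mathcal N_t\}},\qquad \mu>0,$$

with $Y_{nt}$ i.i.d. N(0,1). The pattern $\mathcal N=(\mathcal N_t)$ is nonrandom and unknown. Call it *admissible* if every $\tau$ consecutive times from $\nu$ on carry $m$ disjoint trails of affected sites. This covers $m$ targets moving without collisions, and it also allows extra affected sensors and turnover of targets.

We use the worst-route form of Pollak's [21] delay,

$$D_N(T)=\sup_{\nu\ge1}\ \sup_{\mathcal N\text{ admissible}}E_{\nu,\mathcal N}(T-\nu+1\mid T\ge\nu),\qquad D_N^*=\inf_{T:\,E_\infty T\ge\gamma}D_N(T),$$

where $E_\infty$ refers to no change. In asymptotic statements $\mu$ and $\Delta$ are fixed, the graph is otherwise arbitrary, and

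$$\log\gamma\sim N^\zeta,\qquad p:=m/N\sim N^{-\beta},\qquad \tau=o(\log^2N),\qquad 0<\zeta,\beta<1.\tag{2.1}$$

For a set of sites $A$ let $L_A(x)=\exp\sum_{u\in A}(\mu x_u-\mu^2/2)$. For a measure $\lambda$ on the trails over times $1,\dots,k$, let

$$W_u=\sum_{\omega\ni u}\lambda(\omega)L_\omega(Y).$$

Let $h(x)=x^2$ for $0\le x\le1$ and $h(x)=2x-1$ for $x>1$. Define

$$H_k(m)=\min_{\lambda\text{ of mass }m}\ \sum_uEh(W_u).\tag{2.2}$$

This is a convex program in the law $\lambda/m$ of a single route. Informally, $W_u$ is the posterior odds that $u$ is occupied, and $h(W_u)$ measures the information supplied by that site. Jensen's inequality and $h(Rx)\le R^2h(x)$ give

$$H_k(m)\ge km^2/N,\qquad H_k(m/R)\ge H_k(m)/R^2\quad(R\ge1).\tag{2.3}$$

**Theorem 1.** *Assume* (2.1).

(a) *If $k\le\tau$ and $k^2H_k(m)=o(\log\gamma)$, then $D_N^*\ge[1-o(1)]k$.*

(b) *There exists $c=c(\mu)>0$ such that $D_N^*\ge c\log\gamma/[\tau H_\tau(m)]$ for large $N$.*

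## 3. Optimal detection using an envelope score

Fix a window length $k\le\tau$ and $R\ge1$, and let $\lambda$ attain $H_k(m/R)$. Let $\ell=\lceil\sqrt k\rceil$. Cut the window into at most $\ell$ consecutive blocks, each of length at most $\ell$. Let $\mathcal J$ be the family of all unions of blocks, and write $\omega^J$ for the part of $\omega$ at times in $J$. Define

$$F(x)=\frac1{\#\mathcal J}\sum_{J\in\mathcal J}F_J(x),\qquad F_J(x)=\sum_\omega\lambda(\omega)[L_{\omega^J}(x)-1].$$

The *envelope score* is

$$g(x)=\min_{a\in\mathbb R^{Nk}}\{F(x-a)+\|a\|^2/2\}.\tag{3.1}$$

Let $g_t$ be the score of the window ending at time $t$. The stopping rule is

$$T_E=\inf\Big\{t:\max_{1\le n\le t/k}\ \sum_{j=0}^{n-1}g_{t-jk}\ge b\Big\},\qquad b=\log(8\gamma^2).$$

**Theorem 2.** *There exists $C_0=C_0(\mu,\Delta)$ such that the following holds for all $N\ge m\ge1$, $k\le\tau$, $\gamma\ge1$ and $r\ge2$. If $R=re^{C_0\sqrt k}$, then $E_\infty T_E\ge\gamma$ and*

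$$D_N(T_E)\le\frac r{r-1}\,k\,\Big\lceil\frac{R^2b}{H_k(m)}\Big\rceil.$$

Under (2.1), the choice $r=\log N$ gives $R=N^{o(1)}$. Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** *Under* (2.1), *on any sequence of graphs of bounded degree,*

$$D_N^*=N^{o(1)}\Big(1+\frac{\log\gamma}{H_\tau(m)}\Big).$$

*Moreover, let $\epsilon>0$ and $k\le\tau$. If $H_k(m)\le N^{-\epsilon}\log\gamma$, then $D_N^*\ge[1-o(1)]k$. If $H_k(m)\ge N^\epsilon\log\gamma$, then $D_N^*\le[1+o(1)]k$.*

REMARKS. 1. One fluctuation of the noise can raise the likelihoods of many overlapping trails. The convex minimization (3.1) counts it once, at the cost of explaining it away. The average over $J$ guards against the opposite problem, that one cheap perturbation $a$ might cancel the evidence of many real targets.

2. The number $m$ need not be known. Run the rules for $m=1,2,4,\dots$ and all $k\le\tau$ in parallel, and add to $b$ the logarithm of the number of rules. The resulting rule attains the upper bounds in Corollary 1.

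## 4. Detection domains on lattices

Let the sensors form the $d$-dimensional discrete torus of side $N^{1/d}$. Join two sensors when their sup-distance is at most a fixed integer $v\ge0$, the speed limit.

A *path* is a sequence $\pi_0=0,\pi_1,\dots$ in $\mathbb Z^d$ with steps of sup-norm at most $v$. A *strategy* $Q$ is any probability law on paths, not necessarily Markov. With $Y$ indexed by $\mathbb Z^d\times\mathbb N$, define

$$Z_t=\int\prod_{s\le t}e^{\mu Y_{\pi_s,s}-\mu^2/2}\,Q(d\pi),\qquad a_k(\theta)=\min_QEZ_k^\theta,$$

$$\Lambda(\theta)=\lim_{k\to\infty}\frac{\log a_k(\theta)}k,\qquad \kappa=\max\{\theta\in[1,2]:\Lambda(\theta)=0\}.$$

Lemma 5 shows that the limit exists, with error at most $dk^{-1}\log(2vk+1)$ at stage $k$.

**Theorem 3.** *On the torus, assume* (2.1) *and $\tau/\log N\to\infty$.*

(a) *If $\beta<\frac{1-\zeta}2$, then $D_N^*\to1$.*

(b) *If $\frac{1-\zeta}2<\beta<\frac{1-\zeta}\kappa$, then*

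$$\frac{D_N^*}{\log N}\to t^*:=\max_{(1-\zeta)/\beta\le\theta\le2}\frac{\theta\beta+\zeta-1}{\Lambda(\theta)}.$$

(c) *If $\beta>\frac{1-\zeta}\kappa$, then $\log D_N^*/\log N\to\kappa\beta+\zeta-1$.*

For $v=0$ we have $\Lambda(\theta)=\theta(\theta-1)\mu^2/2$, and $t^*$ is Chan's constant $2\mu^{-2}\rho(\beta,\zeta)$. The maximizing $\theta$ is then the factor by which the assumed shift is inflated in [6, Theorem 3].

In general, (c) says that the delay is $N^{o(1)}\log\gamma/(Np^\kappa)$. The value $\kappa=1$ gives Lorden's order. The value $\kappa=2$ gives the order achieved by monitoring only the network average.

**Theorem 4.** *The exponent $\kappa$ is nonincreasing and left-continuous in $\mu$.*

(a) *If $v=0$ or $d=1$, then $\kappa=1$ for all $\mu>0$.*

(b) *If $d\ge2$ and $v\ge1$, then there exist $0<\mu_2\le\mu_c<\infty$ such that*

$$\kappa=2\text{ for }\mu\le\mu_2,\qquad 1+\tfrac1d\le\kappa<2\text{ for }\mu_2<\mu\le\mu_c,\qquad \kappa=1\text{ for }\mu>\mu_c.$$

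(c) *Let $d\ge2$, $v\to\infty$ and $\mu^2=2d\alpha^{-1}\log v$, with $\alpha>0$ fixed. Then $\kappa\to1$ if $\alpha<1+\frac1d$, and $\kappa\to\min(\alpha,2)$ if $\alpha>1+\frac1d$.*

Thus on a line, bounded speed never changes the polynomial order of the delay. In the plane, with $\beta>1-\zeta$, any fixed increase of $\mu$ beyond $\mu_c$ divides the delay by at least $N^{\beta/2-o(1)}$. Part (c) shows that fractional exponents occur, and that $1+1/d$ cannot be increased uniformly in $v$.

## 5. Permanent targets

Admissible patterns allow targets to vanish and be replaced, and one may ask whether this is what lets them hide. Call an admissible pattern *permanent* if it consists of the positions of at most $5m$ targets, each following one trail from time $\nu$ forever. Let $D_N^\circ\le D_N^*$ be the minimax delay over permanent patterns.

**Theorem 5.** *Under the assumptions of Theorem 3, parts* (a) *and* (b) *of that theorem hold for $D_N^\circ$. If $\beta>(1-\zeta)/\kappa(\mu)$, then*

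$$\kappa(\mu+)\beta+\zeta-1\le\liminf\frac{\log D_N^\circ}{\log N}\le\limsup\frac{\log D_N^\circ}{\log N}\le\kappa(\mu)\beta+\zeta-1.$$

*If in addition $d\ge2$, $v\ge1$ and $\mu<\mu_2$, then $D_N^\circ$ and $D_N^*$ are both of exact order $\log\gamma/(Np^2)$.*

The two exponents agree except at the jumps of $\kappa$. These are at most countable and lie in $[\mu_2,\mu_c]$. We do not determine the exponent of $D_N^\circ$ at a jump, or its polynomial order on general graphs.

## 6. Proof of Theorem 1

In all proofs $P$ and $E$ refer to the noise $Y$ and any auxiliary randomness. For a trail or finite path $\pi$ we write

$$E_\pi f(Y)=E[f(Y)L_\pi(Y)]=Ef(Y+\mu\mathbf I_\pi).$$

The letters $c$ and $C$ denote positive constants. For a random pattern starting at time 1, let $\mathrm{KL}_K$ be the Kullback–Leibler divergence of the data up to time $K$ from pure noise. The first lemma is a standard argument; compare [6, Lemmas 1 and 2].

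**Lemma 1.** *Let $K\le N^2$, and let the random pattern be admissible with probability $1-o(1)$. Then*

$$D_N^*\ge K\Big[1-\frac{\mathrm{KL}_K+\log2}{\log(\gamma/K)}-o(1)\Big].$$

*The same holds for $D_N^\circ$ and permanent patterns.*

PROOF. If $E_\infty T\ge\gamma$, then some $s$ has $P_\infty\{T\ge s\}>0$ and $P_\infty\{T<s+K\mid T\ge s\}\le K/\gamma$. Otherwise a geometric bound would give $E_\infty T<\gamma$.

Start the random pattern at $s$, and let $q$ be the resulting probability of $T<s+K$ given $T\ge s$. The conditioning involves only earlier data, so the data processing inequality gives $\mathrm{KL}_K\ge q\log(\gamma/K)-\log2$. Some admissible pattern has conditional probability at least $1-q-o(1)$ of $T\ge s+K$. $\square$

A fixed set of $m$ sensors has $\mathrm{KL}_K=Km\mu^2/2$. Since delays are at least 1, it follows that

$$D_N^*\ge D_N^\circ\ge c(\log\gamma)/m.\tag{6.1}$$

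**Lemma 2.** *Let the affected sites be those covered by a Poisson process of trails with intensity $\lambda$. Let $W_u^-$ be the conditional mean of $W_u$ given the noise at times before that of $u$. Then, with sums over sites up to time $K$,*

$$\mathrm{KL}_K\le e^{\mu^2}\sum_uEh(W_u^-)\le e^{\mu^2}\sum_uEh(W_u).$$

PROOF. Order the sites by time and then by sensor. Let $\mathcal H_u$ be generated by the observations before $u$, and let $q_u$ be the probability that $u$ is affected given $\mathcal H_u$. The conditional law of $X_u$ is $(1-q_u)$N(0,1)$\,+\,q_u$N($\mu$,1), whose $\chi^2$ divergence from N(0,1) is $(e^{\mu^2}-1)q_u^2$. By the chain rule, $\mathrm{KL}_K\le e^{\mu^2}\sum_uEh(q_u)$.

Let $\eta$ be the Poisson process, $O$ the set it covers, and $n_u$ the number of its trails through $u$. Let $\omega^-$ be the part of $\omega$ before $u$. Adding $\omega$ to $\eta$ multiplies the likelihood of the earlier observations by $L_{\omega^-\setminus O}$. Mecke's formula [16],

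$$E\sum_{\omega\in\eta}f(\omega,\eta)=\sum_\omega\lambda(\omega)Ef(\omega,\eta+\delta_\omega),$$

therefore gives

$$q_u\le E(n_u\mid\mathcal H_u)=E(\widetilde W_u\mid\mathcal H_u),\qquad \widetilde W_u=\sum_{\omega\ni u}\lambda(\omega)L_{\omega^-\setminus O}(X).$$

Since $X=Y$ off $O$, $\widetilde W_u$ is the conditional mean of $W_u^-$ given $\eta$ and the noise off $O$. As $h$ is convex and increasing, Jensen's inequality finishes the proof. $\square$

**Lemma 3.** *Let $\lambda$ have mass $m$ on trails of length $k$, and let $\lambda_u=\lambda\{\omega:\omega\ni u\}$. If $\sum_uh(\lambda_u)\le m/(16k)$, then a Poisson process of intensity $4\lambda$ contains $m$ disjoint trails with probability at least $1-e^{-cm}$.*

PROOF. We have $x\le(4k)^{-1}+4kh(x)$. Hence the trails meeting any given set of at most $km$ sites have $\lambda$-mass at most $m/2$. Reveal the trails in turn, keeping each one that misses those already kept. Until $m$ are kept, each is kept with probability at least $\frac12$. The failure probability is thus at most $P\{\text{Poisson}(2m)<m\}$. $\square$

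We now prove (a). If $H_k(m)>m/(16k)$, then (6.1) gives $D_N^*/k\to\infty$. Otherwise let $\lambda$ attain $H_k(m)$. Draw Poisson trails of intensity $4\lambda$, and let the targets stand still after time $k$. Jensen's inequality gives $\sum h(\lambda_u)\le H_k(m)$, so by Lemma 3 the pattern is admissible, and indeed permanent, with probability $1-o(1)$. By Lemma 2, $\mathrm{KL}_k=o(\log\gamma)$. Lemma 1 proves (a), for $D_N^\circ$ as well.

For (b), we may likewise assume $H_\tau(m)\le m/(16\tau)$. Let $\lambda$ attain $H_\tau(m)$. At each time $1,\dots,K$, start an independent generation of trails with intensity a time shift of $4\lambda$. Let every sensor be affected after time $K$. For $K\le N^2$, Lemma 3 shows that this pattern is admissible with probability $1-o(1)$.

At most $\tau$ generations reach any site, and $h(\sum_{i\le\tau}x_i)\le\tau\sum_ih(x_i)$. Hence $\mathrm{KL}_K\le CK\tau H_\tau(m)$. Apply Lemma 1 with $K=\lfloor c\log\gamma/[\tau H_\tau(m)]\rfloor$. If $K=0$ the claim is trivial. $\square$

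## 7. Proof of Theorem 2

We use two Gaussian inequalities. The first is the dual form [3] of Talagrand's transportation inequality [23]: for integrable $f$ bounded below,

$$E\exp\inf_a\{f(Y-a)+\|a\|^2/2\}\le\exp Ef(Y).$$

Since $EF(Y)=0$, it gives

$$Ee^{g(Y)}\le1.\tag{7.1}$$

The second is Kahane's inequality [15]. Let $(A_i)$ and $(B_i)$ be centered Gaussian vectors with $EA_iA_j\le EB_iB_j$ for all $i,j$. Then for weights $w_i\ge0$ and convex $f$ of polynomial growth,

$$Ef\Big(\sum_iw_ie^{A_i-EA_i^2/2}\Big)\le Ef\Big(\sum_iw_ie^{B_i-EB_i^2/2}\Big).$$

**Lemma 4.** *Let $R=re^{C_0\sqrt k}$ with $r\ge2$ and $C_0$ large, and let $H=H_k(m/R)$. Suppose that $nH\ge b\ge1$, and that each of $n$ disjoint windows carries $m$ disjoint affected trails. Then their scores sum to at least $b$ with probability at least $1-1/r$.*

PROOF. *Step 1: every trail leaves evidence.* Fix a trail $\pi$. The derivative of the objective in (2.2), from $\lambda$ towards $(m/R)\delta_\pi$, is nonnegative. Therefore

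$$\frac mR\sum_{u\in\pi}E_\pi h'(W_u)\ge\sum_uE[W_uh'(W_u)]\ge H.$$

Let $U_\pi=\sum_{\omega\cap\pi\ne\emptyset}\lambda(\omega)L_\omega$. Since $h'(x)=2(x\wedge1)$ and $W_u\le U_\pi$ for $u\in\pi$, we get $E_\pi(U_\pi\wedge1)\ge RH/(2km)$.

*Step 2: the evidence can be localized.* Let $J(\omega,\pi)$ be the union of the blocks in which $\omega$ meets $\pi$, and put

$$V_\pi(x)=\sum_{\omega\cap\pi\ne\emptyset}\lambda(\omega)L_{\omega^{J(\omega,\pi)}}(x).$$

Under $E_\pi$, both $U_\pi$ and $V_\pi$ are sums of mean-one lognormal variables with weights $\lambda(\omega)e^{\mu^2\#(\omega\cap\pi)}$. Deleting blocks can only reduce covariances. Kahane's inequality with $f(x)=-(x\wedge1)$ gives

$$E_\pi(V_\pi\wedge1)\ge RH/(2km).\tag{7.2}$$

The function $V_\pi$ depends only on the *tube* of $\pi$, the sites within graph distance $2\ell$ of $\pi$ at the same time.

*Step 3: the evidence adds.* Let $\pi^1,\dots,\pi^m$ be disjoint affected trails in one window, so that $X\ge Y+\mu\sum_i\mathbf I_{\pi^i}$. Apply $\prod_i(1+z_i)\ge1+\sum_iz_i$ to each term of $F$, with $z_i=e^{\mu^2\#(\omega^J\cap\pi^i)}-1$. In the contribution of $i$, keep only $J=J(\omega,\pi^i)$. For every $a$ this gives

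$$F(X-a)\ge F(Y-a)+(1-e^{-\mu^2})2^{-\ell}\sum_iV_{\pi^i}(Y+\mu\mathbf I_{\pi^i}-a).$$

Let $s_i$ be the norm of $a$ on the $i$th tube. By disjointness, a site lies in at most $(\Delta+1)^{2\ell}$ tubes, so $\sum_is_i^2\le(\Delta+1)^{2\ell}\|a\|^2$. Subtracting $a$ multiplies $V_{\pi^i}$ by at least $e^{-\mu\sqrt k\,s_i}$. Thus for each $i$, either this factor is at least $e^{-1}$, or $s_i^2\ge1/(\mu^2k)$. Assigning half of the penalty in (3.1) to the tubes, we obtain

$$g(X)\ge g^0+\epsilon_k\sum_i\xi_i,\tag{7.3}$$

where $\epsilon_k=e^{-C\sqrt k}$, $\xi_i=V_{\pi^i}(Y+\mu\mathbf I_{\pi^i})\wedge1$ and $g^0=\inf_a\{F(Y-a)+\|a\|^2/4\}$.

*Step 4: the noise costs little.* Fix $J$. For $u$ at a time in $J$, let $W_u^J$ be the conditional mean of $W_u$ given the noise at times in $J$. Then $\sum_uEh(W_u^J)\le H$. In $F_J(Y-a)$, discard the exponential terms of trails through a site with $W_u^J>1$, and apply $e^{-z}\ge1-z$ to the rest. Minimizing the resulting quadratic in $a$ gives

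$$\inf_a\{F_J(Y-a)+\|a\|^2/4\}\ge F_J(Y)-(1+\mu^2)\sum_uh(W_u^J).$$

Next, $F_J(Y)=\sum_uc_u(L_{\{u\}}-1)$ is a martingale sum, where $c_u$ is the conditional mean of $W_u^J$ given earlier times. Over the $n$ windows, the terms with $c_u\le1$ have total variance at most $e^{\mu^2}nH$. The remaining terms have total $L^1$ norm at most $2nH$. Averaging over $J$ and using $nH\ge1$, we find that the sum $G$ of the $n$ values of $g^0$ satisfies $EG^-\le C_1nH$.

*Step 5.* Let $\Xi$ be the sum of the $\xi_i$ over all windows. By (7.2), $E\Xi\ge RnH/(2k)$. Each tube meets at most $k(\Delta+1)^{4\ell}$ tubes, so $\operatorname{Var}\Xi\le k(\Delta+1)^{4\ell}E\Xi$. Hence

$$P\Big\{\Xi<\frac{RnH}{4k}\Big\}\le\frac{8k^2(\Delta+1)^{4\ell}}R,\qquad P\{G<-2rC_1nH\}\le\frac1{2r}.$$

For $C_0$ large, the first bound is at most $1/(2r)$, and $\epsilon_kR/(4k)\ge2rC_1+1$. The lemma follows from (7.3). $\square$

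The rule $T_E$ examines at most $4\gamma^2$ sums before time $2\gamma$. By (7.1), each reaches $b$ with $P_\infty$-probability at most $e^{-b}$. Hence $P_\infty\{T_E<2\gamma\}\le\frac12$, and $E_\infty T_E\ge\gamma$.

By (2.3), Lemma 4 applies with $n=\lceil R^2b/H_k(m)\rceil$. Successive stretches of $nk$ times from $\nu$ on are independent trials, each raising an alarm with probability at least $1-1/r$. This gives the delay bound. $\square$

## 8. Proof of Theorem 3

Write $Z_t[f]$ for $Z_t$ with a factor $f(\pi)$ inserted, and $Z_t(y)=Z_t[\pi_t=y]$. Let $\mathcal F_t$ be generated by the noise up to time $t$. The strategies form a compact convex set, and $Z_t$ is a martingale. We have

$$Z_{t+s}(z)=\sum_yZ_t(y)Z_s^y(z-y).\tag{8.1}$$

Here $Z^y$ uses the noise shifted by $(y,t)$ and an $\mathcal F_t$-measurable strategy, which we call the *continuation* from $(y,t)$. It is a mixture of conditional laws of $Q$ given the past of the path.

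**Lemma 5.** *For $1\le\theta\le2$,*

$$e^{k\Lambda(\theta)}\le a_k(\theta)\le(2vk+1)^de^{k\Lambda(\theta)}.$$

*The function $\Lambda$ is jointly continuous in $(\theta,\mu)$ and nondecreasing in each. Moreover $\Lambda(1)=0$ and*

$$\Lambda(\theta)\ge(\theta-1)[\theta\mu^2/2-d\log(2v+1)].\tag{8.2}$$

PROOF. Concatenating independent strategies and using Jensen's inequality gives $a_{k+l}\le a_ka_l$. Let $\bar a_k=\min_Q\sum_yEZ_k(y)^\theta$. By (8.1) and $(\sum x_i)^\theta\ge\sum x_i^\theta$, we have $\bar a_{k+l}\ge\bar a_k\bar a_l$. Also $\bar a_k\le a_k\le(2vk+1)^d\bar a_k$. Fekete's lemma gives the first claim.

The convergence is thus uniform, which gives continuity. Monotonicity in $\theta$ follows from $EZ_k=1$, and in $\mu$ from Kahane's inequality. The right side of (8.2) is $\log\bar a_1$. $\square$

**Lemma 6.** *On the torus let $m\sim N^{1-\beta}$, with $0<\beta\le1$.*

(a) *If $k=o(\log^2N)$ and $1\le\theta\le2$, then $H_k(m)\le N^{1-\theta\beta+o(1)}e^{k\Lambda(\theta)}$.*

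(b) *If $k\sim t\log N$ with $t>0$, and $x>\max_{1\le\theta\le2}[\theta\beta-t\Lambda(\theta)]$, then $H_k(m)\ge N^{1-x}$ for large $N$.*

PROOF. (a) Start the strategy attaining $a_k(\theta)$ from every sensor, with weight $p$. Then $W_u/p$ is at most a sum of $(2vk+1)^d$ variables distributed as $Z_k$. Use $h(w)\le2w^\theta$ and Lemma 5.

(b) Fix $\delta>0$ and a large integer $l$. For each $\theta=1+i/l$, $1\le i\le l$, take a strategy attaining $a_l(\theta)$ and let $e_\theta=Z_l^\theta/a_l(\theta)$. Let $e_1=1$, and let $\bar e$ be the average of these $l+1$ variables. Then $E\bar e=1$.

As in Step 1 of Lemma 4, optimality gives $E_\pi Z_l^{\theta-1}\ge a_l(\theta)$ for every path $\pi$. Hence $E_\pi e_\theta^{1-1/\theta}\ge e^{l\Lambda(\theta)/\theta}$ on the grid. Since $(l+1)\bar e\ge1$, a general $\theta$ can be rounded down to the grid. With $B=(2vl+1)^d$ and $l$ large, continuity of $\Lambda$ gives

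$$E_\pi(\bar e/B)^{1-1/\theta}\ge e^{l[\Lambda(\theta)/\theta-\delta]}\quad\text{for all }\pi\text{ and all }\theta\in[1,2].\tag{8.3}$$

Let $n=\lfloor(k-1)/l\rfloor$. Consider chains $y=y_0,y_1,\dots,y_{n-1}$ with steps of sup-norm at most $vl$. Let $M_y$ be the average over these chains of the product of the shifts of $\bar e$ to $(y_j,1+jl)$. Then $EM_y=1$. Put $f_y=(N^{-x}M_y)^{1/2}\wedge1$.

Let $\omega$ be a trail starting at $(y,1)$, and let $\bar e_j$ be the shifts of $\bar e$ along $\omega$. Then $f_y\ge e^{S\wedge0}$, where

$$S=-\tfrac x2\log N+\tfrac12\sum_{j<n}\log(\bar e_j/B).$$

Under $E_\omega$ the summands are independent, have finitely many possible laws, and have all exponential moments.

Let $s$ minimize $\phi(s)=\log E_\omega e^{sS}$ over $[0,1]$. Under the law tilted by $e^{sS}$, the variable $S$ has variance $O(n)$ and mean $\phi'(s)$. By optimality, $\phi'(s)\wedge0=s\phi'(s)$. Jensen's inequality under the tilted law therefore gives

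$$E_\omega e^{S\wedge0}\ge e^{\phi(s)-O(\sqrt n)}.$$

Write $s=2(1-1/\theta)$. By (8.3),

$$\frac{\phi(s)}{\log N}\ge\beta-x+\frac{x+t\Lambda(\theta)-\theta\beta}\theta-t\delta-o(1).$$

For small $\delta$ and large $N$, it follows that $mE_\omega f_y\ge N^{1-x}$ for every $\omega$.

Finally, $h(w)\ge2fw-f^2$ for $0\le f\le1$. Applying this at the sites $(y,1)$, we get for every $\lambda$ of mass $m$,

$$\sum_uEh(W_u)\ge2N^{1-x}-\sum_yEf_y^2\ge N^{1-x}.\qquad\square$$

We now apply Theorem 2 with $r=\log N$. Theorem 3(a) follows from $k=1$ and (2.3).

For (b), take $k\sim t\log N$. If $t<t^*$, Lemma 6(a) gives $H_k(m)\le N^{\zeta-\epsilon}$ for some $\epsilon>0$. If $t>t^*$, then $\theta\beta-t\Lambda(\theta)<1-\zeta$ on all of $[1,2]$, and Lemma 6(b) gives $H_k(m)\ge N^{\zeta+\epsilon}$. Corollary 1 completes (b).

For (c), Lemma 6(a) with $\theta=\kappa$ and Theorem 1(b) give the lower bound. Since $\max_\theta[\theta\beta-t\Lambda(\theta)]\to\kappa\beta$ as $t\to\infty$, Lemma 6(b) and Theorem 2 give the upper bound. $\square$

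## 9. Proof of Theorem 4

The first lemma is a version of the unpredictable paths of [2], using the construction of Häggström and Mossel [10]. Let $\psi(i)=i/[4\log_2^2(2i)]$.

**Lemma 7.** *For each integer $A\ge1$ there is a process $S_0=0,S_1,\dots$ in $\mathbb Z^d$, adapted to a filtration $(\mathcal G_j)$, with steps of sup-norm at most $A$ and the following property. Given $\mathcal G_j$, each $S_n$ with $n>j$ is the integer part of a mixture of uniform variables on cubes of side at least $A\psi(n-j)$.*

PROOF. Let $U_{i,r}$ be i.i.d. uniform on $[-1,1]^d$. Let $S_n$ be the coordinatewise integer part of

$$\frac A2\sum_{j\le n}\sum_{i\ge0}\frac{U_{i,\lceil j/2^i\rceil}}{(i+1)^2},$$

and let $\mathcal G_n$ be generated by the variables appearing here. The interval $(j,n]$ contains a dyadic interval of length $2^i\ge(n-j)/4$. Its variable is independent of $\mathcal G_j$, and contributes a uniform term on a cube of side $A2^i/(i+1)^2$. $\square$

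**Lemma 8.** *If $\Lambda(2)=0$ at shift $\mu$, then at each shift $\mu'<\mu$ some strategy has $\sup_tEZ_t^2<\infty$.*

PROOF. Work at shift $\mu'$. Let $M_t$ count the meetings of two independent $Q$-paths at times $1,\dots,t$. Then

$$EZ_k^2=Ee^{\mu'^2M_k}=1+(1-e^{-\mu'^2})\sum_{t=1}^k\sum_yEZ_t(y)^2.$$

Suppose the claim fails. By compactness, for any $A$ there is a $k$ such that the double sum is at least $A$ for every strategy. Applying this to $n$ successive continuations gives

$$A^n\le\sum_{0<t_1<\dots<t_n\le nk}\ \sum_{y_1,\dots,y_n}EZ_{t_n}[\pi_{t_i}=y_i\text{ for all }i]^2\le E\Big[\binom{M_{nk}}ne^{\mu'^2M_{nk}}\Big].$$

With $\eta=e^{\mu^2-\mu'^2}-1$, the right side is at most $\eta^{-n}Ee^{\mu^2M_{nk}}$. Taking $A>1/\eta$ shows that $\Lambda(2)>0$ at shift $\mu$, a contradiction. $\square$

Monotonicity and left-continuity of $\kappa$ follow from Lemma 5. By (8.2),

$$\kappa\le\max\{1,\ 2d\mu^{-2}\log(2v+1)\}.\tag{9.1}$$

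This settles $v=0$. Let $v\ge1$ from now on.

*The gap.* We show that $\kappa<1+1/d$ implies $\kappa=1$. The argument follows the pattern used for random walk polymers in [8, 12, 13], where the corresponding bound is $1+2/d$.

Fix $x\in(\kappa,1+1/d)$ and $b\ge1$. Identify the cube $[-vK,(v+1)K)^d$ with a torus of $N=[(2v+1)K]^d$ sensors. By Lemma 6(b) with $\beta=1$, we have $H_k(1)\ge N^{1-x}$ for some $k=O(\log N)$. Apply Lemma 4 with $m=1$ and $r=2$. The windows required have total length $N^{x-1+o(1)}$, which is at most $K$ for large $K$. Together with (7.1), this gives an event $\mathcal A\in\mathcal F_K$ with $P(\mathcal A)\le e^{-b}$, and with $P_\pi(\mathcal A)\ge\frac12$ for all paths started anywhere in $[0,K)^d$.

Tile $\mathbb Z^d$ by cubes of side $K$. A path has at most $(2v+1)^{dj}$ possible sequences of cubes at times $0,K,\dots,(j-1)K$. Let $\mathcal A_j$ be the event that, along one such sequence, all the corresponding shifts of $\mathcal A$ occur. Then $P(\mathcal A_j)\le[(2v+1)^de^{-b}]^j$, whereas $E(Z_{jK};\mathcal A_j)\ge2^{-j}$ for every strategy. By Hölder's inequality,

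$$a_{jK}(\theta)\ge2^{-j\theta}[(2v+1)^{-d}e^b]^{j(\theta-1)}.$$

For any $\theta>1$, a large $b$ gives $\Lambda(\theta)>0$. Hence $\kappa=1$.

*The line.* If $d=1$, every strategy has $EM_k\ge\sum_{t\le k}(2vt+1)^{-1}\to\infty$. Lemma 8 then rules out $\kappa=2$, and the gap gives $\kappa=1$. This proves (a).

*Higher dimensions.* We use the von Bahr–Esseen inequality [24]: for $1\le\theta\le2$, a martingale with initial value $D_0$ and differences $D_i$ satisfies $E|\sum_{i\ge0}D_i|^\theta\le2\sum_{i\ge0}E|D_i|^\theta$.

Let $d\ge2$ and $1+1/d<\theta\le2$, and let $Q$ be the law in Lemma 7 with $A=v$. Expand

$$Z_{t-1}[\pi_t=y]=Q\{\pi_t=y\}+\sum_{1\le s<t}\sum_xZ_{s-1}[\pi_s=x,\pi_t=y]\,(L_{\{(x,s)\}}-1).$$

Each coefficient is at most $Z_{s-1}[\pi_s=x]\,[v\psi(t-s)]^{-d}$. Put

$$z_t=\sum_yEZ_{t-1}[\pi_t=y]^\theta,\qquad \chi=E|L_{\{u\}}-1|^\theta,\qquad \varphi(i)=(2vi+1)^d[v\psi(i)]^{-d\theta}.$$

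Then

$$z_t\le2\varphi(t)+2\chi\sum_{s<t}z_s\varphi(t-s),\qquad EZ_t^\theta\le2+2\chi\sum_{s\le t}z_s.$$

Since $\sum_i\varphi(i)\le C(d,\theta)v^{-d(\theta-1)}$, the moments are bounded whenever $2C(d,\theta)\chi v^{-d(\theta-1)}<1$. In that case $\kappa\ge\theta$.

This condition holds for $\theta=2$ and small $\mu$, which with (9.1) and the gap proves (b). In the setting of (c), $\chi\le1+v^{d\theta(\theta-1)/\alpha}$, so the condition holds for $\theta<\alpha$ and large $v$. Again (9.1) and the gap complete the proof. $\square$

## 10. Proof of Theorem 5

The upper bounds follow from $D_N^\circ\le D_N^*$, and Theorem 1(a) was proved for $D_N^\circ$. For the polynomial lower bound we need a strategy whose moments stay bounded, from every starting time, over a period polynomial in $N$.

Let $(c_y)$ be a probability vector and $U=\sum_yc_ye^{\sigma Y_y-\sigma^2/2}$. For fixed $\sigma>0$ and $1<\theta\le2$,

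$$EU^\theta-1\asymp1-EU^{1/2}\asymp\sum_yc_y^2.\tag{10.1}$$

Indeed, after subtracting linear terms, the first two quantities lie between $cE[(U-1)^2/(1+U)]$ and $CE(U-1)^2$. The lower bound then follows from the Cauchy–Schwarz inequality and $E[(U-1)^2(1+U)]\le C\sum c_y^2$.

Let $I_t=\sum_y[Z_t(y)/Z_t]^2$. Given $\mathcal F_t$, the ratio $Z_{t+1}/Z_t$ has the form of $U$. As the steps are bounded, its coefficients satisfy $\sum c_y^2\asymp I_t$.

The next lemma extends to optimized strategies a result of [12, 14] for random walk. Its proof adapts their localization method and the overlap argument of Carmona and Hu [5].

**Lemma 9.** *If $1<\kappa<2$, then some strategy has $\sup_tEZ_t^\theta<\infty$ for every $\theta\in(1,\kappa)$.*

PROOF. We first find $Q$ such that

$$E\max_yZ_\sigma(y)^\kappa\le2\quad\text{for all bounded stopping times }\sigma.\tag{10.2}$$

If there were none, compactness would give finitely many stopping times, bounded by some $k$, such that each strategy violates (10.2) at one of them. Stop at that time, pass to the continuation from the maximizing $y$, and repeat $n$ times. As $Z_t^\kappa$ is a submartingale, this gives $a_{nk}(\kappa)\ge2^n$, contradicting $\Lambda(\kappa)=0$.

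Since $\Lambda(2)>0$, there is an $l$ with $\bar a_l(2)\ge4$. Condition on $\mathcal F_t$ and let $U=Z_{t+l}/Z_t$. By finite-range dependence, $\operatorname{Var}U\le CI_t$. By (8.1) and $U^{\theta-2}\ge1-|U-1|$,

$$E(U^\theta I_{t+l}\mid\mathcal F_t)\ge\sum_y\frac{Z_t(y)^2}{Z_t^2}\,E\Big[(1-|U-1|)\sum_zZ_l^y(z)^2\,\Big|\,\mathcal F_t\Big]\ge I_t(4-C\sqrt{I_t}).$$

This is at least $2I_t$ when $I_t\le\epsilon$, for a small fixed $\epsilon$. Thus $u_t=E(Z_t^\theta I_t)$ and $w_t=E(Z_t^\theta;I_t>\epsilon)$ satisfy $u_t\le w_t+u_{t+l}/2$. By (10.2), $u_t$ grows at most polynomially, so iteration gives $\sum u_t\le2\sum w_t$.

Let $\sigma_j$ be the $j$th time at which $I_t>\epsilon$. At that time $\max_yZ_t(y)\ge\epsilon Z_t$, so (10.2) gives $E(Z_{\sigma_j}^\kappa;\sigma_j<\infty)\le2\epsilon^{-\kappa}$. By (10.1), the process

$$Z_t^{1/2}(1-c\epsilon)^{-\#\{s<t:\,I_s>\epsilon\}}$$

is a supermartingale. Hence $E(Z_{\sigma_j}^{1/2};\sigma_j<\infty)\le(1-c\epsilon)^{j-1}$.

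Hölder's inequality between the exponents $\frac12$ and $\kappa$ now shows that $\sum_tw_t=\sum_jE(Z_{\sigma_j}^\theta;\sigma_j<\infty)$ is finite. Finally, (10.1) gives $EZ_t^\theta\le1+C\sum_su_s$. $\square$

If $\kappa(\mu+)=1$, the required bound is (6.1). Otherwise $d\ge2$ and $v\ge1$, and we choose $\mu<\mu'<\mu''$ with $\kappa(\mu'')>1$.

*Step 1: bounded moments at shift $\mu'$.* There are $\theta\in[\kappa(\mu''),2]$, with $\theta>1+1/d$, and a strategy that is bounded in $L^\theta$ at shift $\mu'$. If $\kappa(\mu'')=2$ this is Lemma 8.

Otherwise, note that $Z_t$ at shift $\mu'$ is the image of $Z_t$ at shift $\mu''$ under the Gaussian noise operator with correlation $\mu'/\mu''$. By Nelson's theorem [20], this operator is a contraction from $L^{\theta'}$ to $L^\theta$ when $\theta-1\le(\theta'-1)(\mu''/\mu')^2$. Lemma 9 therefore allows some $\theta>\kappa(\mu'')$, and $\kappa(\mu'')\ge1+1/d$ by Theorem 4.

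*Step 2: pauses.* After each step insert, independently with probability $\epsilon$, a pause common to all paths. At shift $\mu$, this multiplies the weights at each original time by extra mean-one lognormal factors. Their log-variance is $\mu^2$ with probability $\epsilon$, and 0 otherwise.

Replace these factors, one time after another, by factors of log-variance $\mu'^2-\mu^2$. The partition function is linear in the factors at any one time. By (10.1), for small $\epsilon$ no replacement decreases its $\theta$th moment. The replacements end at shift $\mu'$, where the moments are bounded.

By monotone convergence and the strong law, we can fix a pause sequence of positive density for which the resulting strategy $Q^1$ is bounded in $L^\theta$ at shift $\mu$. For some $\epsilon_1>0$ and all large $k$, its first $k$ steps include at least $A=\lceil\epsilon_1k\rceil$ pauses.

*Step 3: blocks.* For even $k$, concatenate independent copies of the first $k$ steps of $Q^1$. For this strategy we claim that

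$$\delta_k:=\|Z_{3k/2}-Z_{k/2}\|_\theta\to0\quad\text{as }k\to\infty.\tag{10.3}$$

Fix $j$, and split the increment at times $k$ and $k+j$. First, $\|Z_k-Z_{k/2}\|_\theta\to0$ by martingale convergence for $Q^1$.

Second, the conditional variance of $Z_{k+j}-Z_k$ is at most $C_jZ_k^2I_k$, so its $\theta$th moment is at most a constant times $E(Z_k^\theta I_k^{\theta/2})$. This tends to zero by Hölder's inequality, because (10.1) applied to $Q^1$ gives $E(Z_k^\theta I_k)\to0$.

Third, Minkowski's inequality gives $\|Z_{3k/2}-Z_{k+j}\|_\theta\le\|Z_k\|_\theta\|Z_{k/2}-Z_j\|_\theta$. Letting $k$ and then $j$ tend to infinity proves (10.3).

*Step 4: steering.* Take an independent process $S$ from Lemma 7. During the pauses of block $j$, add the displacement $S_j-S_{j-1}$ by unit moves. This respects the speed limit. Given $S$, it only translates the noise at each time. Enlarge $\mathcal G_j$ to include the first $j$ blocks of the path.

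Let $K=\lceil p^{1-\theta}\log N\rceil$, and run the strategy on the torus. We claim that for a large fixed $k$, and all large $N$,

$$\sup_{t\le K}EZ_t^\theta\le C\quad\text{for the path }(\pi_{s+t}-\pi_s)_{t\ge0},\text{ uniformly in }s.\tag{10.4}$$

Conditioning on the path and its steering up to the next block boundary costs at most a factor $e^{k\mu^2}$, and preserves the property in Lemma 7. So it suffices to treat $s=0$, using only that property. In the rest of this step, constants do not depend on $k$.

Partition the torus into boxes $B$ with sides between $k$ and $2k$. Put $t_j=jk+k/2$ and $z_j=\sum_BEZ_{jk}[\pi_{jk}\in B]^\theta$, so that $z_0=1$. For $0\le f\le1$,

$$Z_{t_n}[f]=Z_{t_0}[f]+\sum_{j<n}\sum_BD_{jB},\qquad D_{jB}=(Z_{t_{j+1}}-Z_{t_j})[f\,\mathbf I_{\{\pi_{jk}\in B\}}].$$

The inner sums are martingale differences in $j$. Given $\mathcal F_{jk}$, the $D_{jB}$ are centered and split into a bounded number of families of independent variables. Two applications of the von Bahr–Esseen inequality give

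$$EZ_{t_n}[f]^\theta\le CEZ_{t_0}[f]^\theta+C\sum_{j<n}\sum_BE|D_{jB}|^\theta.\tag{10.5}$$

In $D_{jB}$ we may replace $f$ by $f_j=E(f\mid\mathcal G_{j+2})$. Fix the steering and the path up to time $jk$, and reveal the later noise site by site. The resulting increment is a martingale transform of a copy of the increment in (10.3), with predictable multipliers in $[0,\sup f_j]$. Transforms with multipliers bounded by 1 are uniformly bounded on $L^\theta$ [4]. Minkowski's inequality therefore gives

$$\|D_{jB}\|_\theta\le C\delta_k\,\|Z_{jk}[\pi_{jk}\in B]\|_\theta\sup_{\{\pi_{jk}\in B\}}f_j.\tag{10.6}$$

Take $f=\mathbf I_{\{\pi_{nk}\in B'\}}$, $i=n-j$ and $V_i=\min(i^d,N/k^d)$. At most $CV_i$ boxes $B'$ can be reached from $B$. By Lemma 7, $f_j\le C\log^{2d}(2i)/V_i$. The same estimate, with $i=n$, applies to the initial term of (10.5). Summing over $B'$, and using $EZ_{nk}[f]^\theta\le EZ_{t_n}[f]^\theta$, we obtain

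$$z_n\le C\varphi(n)+C\delta_k^\theta\sum_{j<n}z_j\varphi(n-j),\qquad \varphi(i)=V_i^{1-\theta}\log^{2d\theta}(2i).$$

Since $\theta>1+1/d$ and $K=N^{\beta(\theta-1)+o(1)}$ with $\beta<1$, we have $\sum_{i\le K}\varphi(i)\le C+o(1)$ as $N\to\infty$. By (10.3), a large fixed $k$ gives $\sum_{n\le K}z_n\le C$. Now (10.5) and (10.6) with $f=1$ prove (10.4).

*Step 5: the pattern.* Place independent Poisson$(4p)$ numbers of targets on the sensors. In each stretch of $K$ times, let each target follow an independent time reversal of the path from Step 4, starting where it last stood.

By translation invariance, the trails in each stretch form a Poisson process. Each $W_u^-$ is $4p$ times a partition function covered by (10.4). By Lemma 2, the first $t$ times of a stretch have divergence at most $CtNp^\theta$.

The divergence of several stretches is the sum of their divergences, plus the mutual information between each stretch and its predecessors. Given the target counts at its start, a stretch is independent of its predecessors. These counts have entropy at most $Cm\log N$. Hence for every horizon $K'$,

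$$\mathrm{KL}_{K'}\le CK'Np^\theta+C(K'/K)\,m\log N\le CK'Np^\theta.$$

Take $K'=\lfloor c\log\gamma/(Np^\theta)\rfloor$, and let the targets stand still after time $K'$. Lemma 3, applied to each window with $\lambda_u=p$, shows that the pattern is permanent with probability $1-o(1)$. Lemma 1 gives

$$D_N^\circ\ge c\log\gamma/(Np^\theta),$$

which is trivial if $K'=0$. Since $\theta\ge\kappa(\mu'')$, letting $\mu''\downarrow\mu$ proves the lower exponent.

If $\mu<\mu_2$, we can take $\mu''\le\mu_2$ and $\theta=2$. For the matching upper bound let $k=\lceil8N\log(4\gamma)/(\mu m)^2\rceil$. Stop when the sum of all observations at the last $k$ times exceeds $\sqrt{2Nk\log(4\gamma)}$. Each time has false alarm probability at most $1/(4\gamma)$, so the average run length is at least $\gamma$. In a window after the change, the mean of the sum is at least twice the threshold, so the delay is at most $2k$. $\square$
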